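\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,braket}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\WW}{\mathcal{W}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of the Zero-Error List-Decoding Bounds for Pure-State Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dalai, Girardi and Lami proved that a pure-state classical-quantum channel with finite input alphabet has zero-error capacity at least $\log(1/Q)$ for lists of size two. Here $Q$ is the least average absolute overlap of two independent, identically distributed signal states. We give a short proof with no random codebook and no expurgation: over the letters used by an optimal input distribution, any $\lceil Q^{-n}\rceil$ words of length $n$ with least total overlap already form a zero-error list-of-two code. The optimality condition behind this fact also yields their converse bound in a few lines. When the matrix of absolute overlaps is positive semi-definite, the largest code with list size $L\geq2$ has between $Q^{-n}$ and $LQ^{-n}$ words, at every block length $n$.
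\end{abstract}

\section{Introduction}

A list decoder is only asked to name a few messages, one of which should be the transmitted one. The version of this problem in which no error is tolerated goes back to Elias~\cite{elias}. For classical channels, it is difficult already with three input symbols and lists of size two; see, for example, Ref.~\cite{bk}. Dalai, Girardi and Lami~\cite{dgl} discovered that pure-state classical-quantum channels are much more tractable. Their main theorem is an achievability bound for lists of size two~\cite[Th.~2]{dgl}. They complement it with a converse~\cite[Th.~6]{dgl}, and so determine the capacity of all channels with positive semi-definite absolute overlaps~\cite[Cor.~8]{dgl}. In this paper, we give simpler, self-contained proofs of these three results, with no additional assumption.

\subsection{Notation and preliminaries}

Throughout, $\XX$ is a finite alphabet, $\HH$ is a finite-dimensional Hilbert space, and logarithms are in base two. A \emph{pure-state channel} $\WW$ assigns a unit vector $\ket{\psi_x}\in\HH$ to each $x\in\XX$. Over $n$ uses, the word $\bm{x}=(x_1,\dots,x_n)$ produces the state $\ket{\psi_{\bm{x}}}=\ket{\psi_{x_1}}\otimes\dots\otimes\ket{\psi_{x_n}}$.

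A \emph{zero-error $L$-list code} consists of distinct words $\bm{x}_1,\dots,\bm{x}_M\in\XX^n$ and a POVM $\{E_\ell\}$, indexed by the subsets $\ell$ of $[M]=\{1,\dots,M\}$ with $|\ell|\leq L$, such that
\begin{equation}\label{eq:zero}
\bra{\psi_{\bm{x}_i}}E_\ell\ket{\psi_{\bm{x}_i}}=0\qquad\text{whenever } i\notin\ell .
\end{equation}
Writing $M_L(n)$ for the largest possible $M$, the associated capacity is
\begin{equation}
C_{0,L}(\WW)=\limsup_{n\to\infty}\frac1n\log\frac{M_L(n)}{L}.
\end{equation}
For any sequence of words $\bm{x}_1,\dots,\bm{x}_M$, we set
\begin{equation}
g_{ij}=\braket{\psi_{\bm{x}_i}|\psi_{\bm{x}_j}},\qquad S_i=\sum_{j:\,j\neq i}|g_{ij}| .
\end{equation}

\subsection{Diagonal dominance and expurgation}

Zero-error list decodability of a given family of pure states is a property of its Gram matrix~\cite[Lemma~9]{jlrs25}, namely a bound on its factor width~\cite{boman}. Two criteria are relevant here, both found in~\cite{dgl} and in the work of Johnston, Lovitz, Russo and Sikora~\cite[Prop.~4 and Th.~3]{jlrs26}:
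\begin{itemize}
\item lists of size two suffice if $S_i\leq1$ for \emph{every} $i$;
\item lists of size $L$ can only suffice if $\sum_{i,j}|g_{ij}|\leq LM$.
\end{itemize}
We reprove both where they are needed.

A coding theorem must also select the family, and the only proof of it that we know is the original one. Random coding controls the $S_i$ only on average, so Ref.~\cite{dgl} uses Gallager's expurgation~\cite{gallager}: it draws twice as many words as it needs, applies Markov's inequality, counts the bad words and discards half of the code. It then invokes Gershgorin's theorem, inverts the Gram matrix and builds the POVM from the dual basis. For the converse, it dilates the POVM to a projective measurement and quotes a theorem of Jelinek~\cite{jelinek}.

We base both bounds on a single first-order optimality condition (Lemma~\ref{lem:opt}). As a result:
\begin{itemize}
\item the whole expurgation argument is replaced by the one inequality~\eqref{eq:exchange}, which holds for every codeword at once and guarantees at least four times as many codewords;
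\item Jelinek's theorem is replaced by the expansion of a square, and the converse works directly with the POVM.
\end{itemize}
Our decoder is the sparse factorization that Ref.~\cite{dgl} gives as an explanation of its POVM. Used directly, it needs no linear independence and no matrix inverse.

\section{Main results}

For a real symmetric $|\XX|\times|\XX|$ matrix $A$ and a probability distribution $P$ on $\XX$, let
\begin{equation}
Q_P(A)=P^\intercal AP,\qquad Q(A)=\min_P Q_P(A).
\end{equation}
The \emph{absolute overlap matrix} $A_\WW$ has entries $\lvert\braket{\psi_x|\psi_{x'}}\rvert$, and we abbreviate $Q_P(\WW)=Q_P(A_\WW)$ and $Q(\WW)=Q(A_\WW)$. Since $A_\WW$ has unit diagonal and entries in $[0,1]$, we have $0<Q(\WW)\leq1$. The following is the familiar Kuhn--Tucker condition for this minimum.

\begin{lemma}\label{lem:opt}
Let $A$ be real symmetric with $Q=Q(A)\geq0$, and let $P$ attain the minimum. Then, for all $\bm{x}\in\XX^n$,
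\begin{equation}\label{eq:opt}
(A^{\otimes n}P^{\otimes n})_{\bm{x}}\geq Q^n,
\end{equation}
with equality if $\bm{x}\in(\supp P)^n$.
\end{lemma}

\begin{proof}
The derivative of $Q_{(1-t)P+t\delta_x}(A)$ at $t=0$ is $2((AP)_x-Q)$, so $(AP)_x\geq Q$ by minimality. The $P$-average of $(AP)_x$ is $Q$, so equality holds on $\supp P$. The left side of~\eqref{eq:opt} is $\prod_{k=1}^n(AP)_{x_k}$.
\end{proof}

\subsection{Achievability bound}

\begin{thm}\label{thm:main}
Every pure-state channel $\WW$ satisfies $M_2(n)\geq\lceil Q(\WW)^{-n}\rceil$ for all $n\geq1$. In particular,
\begin{equation}
C_{0,2}(\WW)\geq\max_P\log\frac{1}{Q_P(\WW)} .
\end{equation}
\end{thm}

\begin{proof}
Let $P$ attain $Q=Q(\WW)$, and put $M=\lceil Q^{-n}\rceil$. Choose $\bm{x}_1,\dots,\bm{x}_M\in(\supp P)^n$, repetitions allowed, so as to minimize the total overlap $\sum_{i<j}|g_{ij}|$. Then replacing $\bm{x}_i$ by any $\bm{y}\in(\supp P)^n$ cannot decrease $S_i$. Averaging over $\bm{y}$ and using Lemma~\ref{lem:opt}, we get, for every $i$,
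\begin{equation}\label{eq:exchange}
\begin{aligned}
S_i&\leq\sum_{j:\,j\neq i}\sum_{\bm{y}}P^{\otimes n}(\bm{y})\,\lvert\braket{\psi_{\bm{x}_j}|\psi_{\bm{y}}}\rvert\\
&=(M-1)Q^n<1 .
\end{aligned}
\end{equation}
In particular, the words are distinct.

To decode, take orthonormal vectors $\ket{\ell}$, one for each list $\ell\subseteq[M]$ of size one or two. For $i<j$, let $b_{ij}$ be any complex square root of $g_{ij}$ and let $b_{ji}=b_{ij}^*$. Put $b_{jj}=\sqrt{1-S_j}$ and
\begin{equation}\label{eq:phi}
\ket{\phi_j}=\sum_{i=1}^M b_{ij}\ket{\{i,j\}} .
\end{equation}
This vector has squared norm $S_j+(1-S_j)=1$. For $i<j$, the vectors $\ket{\phi_i}$ and $\ket{\phi_j}$ share only the coordinate $\{i,j\}$, so $\braket{\phi_i|\phi_j}=b_{ji}^*b_{ij}=g_{ij}$. Thus $\ket{\psi_{\bm{x}_j}}\mapsto\ket{\phi_j}$ preserves inner products, and extends to a linear isometry $U$ on the span of the signals. The receiver applies $U$ and measures $\ell$. By~\eqref{eq:phi}, the outcome always contains the transmitted index. (As a POVM, set $U=0$ on the orthogonal complement of the span, $E_\ell=U^\dagger\ket{\ell}\!\bra{\ell}U$ and $E_\emptyset=I-U^\dagger U$.)
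\end{proof}

\begin{rem}
The choice of the code is borrowed from potential theory. There, configurations of least energy are called Fekete points, and the case $n=1$ of Lemma~\ref{lem:opt} is the finite form of Frostman's equilibrium theorem. Comparisons like~\eqref{eq:exchange} are used to relate the transfinite diameter, the Chebyshev constant and the energy; see~\cite[Ths.~3, 9 and~10]{fn}. In classical channel coding, Csisz\'ar and K\"orner~\cite{ck} obtained the expurgated exponent without random selection, from a graph decomposition lemma of Lov\'asz. Our contribution is to observe that Fekete points on the support of an optimal input distribution give the required code directly. The size obtained by expurgation in~\cite{dgl} is $\lfloor Q^{-n}/4\rfloor$.
\end{rem}

\subsection{Converse bound}

As in~\cite{dgl}, let $\mathcal{A}_\WW$ be the set of real symmetric positive semi-definite matrices $A$ with $|A_{xx'}|\leq\lvert\braket{\psi_x|\psi_{x'}}\rvert$ for all $x,x'\in\XX$. We use the convention $\log(1/0)=+\infty$.

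\begin{thm}\label{thm:converse}
Every pure-state channel $\WW$ satisfies $M_L(n)\,Q(A)^n\leq L$ for all $n,L\geq1$ and $A\in\mathcal{A}_\WW$. In particular,
\begin{equation}
C_{0,L}(\WW)\leq\min_{A\in\mathcal{A}_\WW}\max_P\log\frac{1}{Q_P(A)} .
\end{equation}
\end{thm}

\begin{proof}
Take a zero-error $L$-list code with $M$ words, and write $p_i(\ell)=\bra{\psi_{\bm{x}_i}}E_\ell\ket{\psi_{\bm{x}_i}}$. Since $\sum_\ell E_\ell=I$, the Cauchy--Schwarz inequality gives $|g_{ij}|\leq\sum_\ell\sqrt{p_i(\ell)p_j(\ell)}$. By~\eqref{eq:zero}, only lists containing both $i$ and $j$ contribute, so
\begin{equation}\label{eq:total}
\begin{aligned}
\sum_{i,j}|g_{ij}|&\leq\sum_\ell\sum_{i,j\in\ell}\frac{p_i(\ell)+p_j(\ell)}{2}\\
&=\sum_i\sum_\ell|\ell|\,p_i(\ell)\leq LM .
\end{aligned}
\end{equation}
Let $P$ attain $Q=Q(A)\geq0$. Write $\bm{A}=A^{\otimes n}$ and $\bm{P}=P^{\otimes n}$, and let $\bm{u}$ be the uniform distribution on the codewords. As $|\bm{A}_{\bm{x}_i\bm{x}_j}|\leq|g_{ij}|$, inequality~\eqref{eq:total} gives $\bm{u}^\intercal\bm{A}\bm{u}\leq L/M$. Lemma~\ref{lem:opt} gives $\bm{u}^\intercal\bm{A}\bm{P}\geq Q^n$. Since $\bm{A}$ is positive semi-definite,
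\begin{equation}\label{eq:square}
0\leq(\bm{u}-\bm{P})^\intercal\bm{A}(\bm{u}-\bm{P})\leq\frac LM-2Q^n+Q^n,
\end{equation}
that is, $MQ^n\leq L$.
\end{proof}

\begin{rem}
This proof keeps the plan of~\cite{dgl}, which is to estimate $\sum_{i,j}|g_{ij}|$ from both sides. Inequality~\eqref{eq:square} is the convexity argument underlying Jelinek's theorem~\cite{jelinek}, and it takes one line because Lemma~\ref{lem:opt} is already available.
\end{rem}

\subsection{Matching bounds}

If $A_\WW$ is positive semi-definite, we may take $A=A_\WW$ in Theorem~\ref{thm:converse}. Together with Theorem~\ref{thm:main}, this gives~\cite[Cor.~8]{dgl} in the following finite-length form.

\begin{cor}\label{cor:matching}
Let $\WW$ be a pure-state channel with $A_\WW$ positive semi-definite. Then, for all $L\geq2$ and $n\geq1$,
\begin{equation}\label{eq:sandwich}
Q(\WW)^{-n}\leq M_L(n)\leq L\,Q(\WW)^{-n},
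\end{equation}
and hence $C_{0,L}(\WW)=\max_P\log(1/Q_P(\WW))$.
\end{cor}

\begin{rem}
For an arbitrary pure-state channel, put $Q_n=Q(\WW^{\otimes n})$, where the minimum now runs over all distributions on $\XX^n$. Theorem~\ref{thm:main} for one use of $\WW^{\otimes n}$ gives $M_2(n)\geq1/Q_n$. Evaluating the quadratic form at the uniform distribution on a code and using~\eqref{eq:total} gives $M_L(n)\leq L/Q_n$. Hence $M_2(n)\leq M_L(n)\leq L\,M_2(n)$, and $C_{0,L}(\WW)=C_{0,2}(\WW)$, for every $L\geq2$. This equality of capacities also follows from the estimates in~\cite{dgl}, where it is stated only for positive semi-definite $A_\WW$.
\end{rem}

\section{The Trine Channel}

We conclude with the example used in~\cite{dgl} to separate $C_{0,L}$ from the rate $R_\infty$ below which the sphere-packing exponent is infinite. The trine channel $\mathcal{T}$ has the three states
\begin{equation}
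\ket{\psi_x}=\cos\tfrac{2\pi x}{3}\ket{0}+\sin\tfrac{2\pi x}{3}\ket{1},\qquad x=1,2,3 .
\end{equation}
Here $A_{\mathcal{T}}=(I+J)/2$, with $J$ the all-ones matrix. This is positive semi-definite, and $Q_P(\mathcal{T})=(1+\sum_xP(x)^2)/2$ has minimum $2/3$. By Corollary~\ref{cor:matching}, for every $L\geq2$,
\begin{equation}
(3/2)^n\leq M_L(n)\leq L\,(3/2)^n .
\end{equation}
For a pure-state channel, one has~\cite[Eq.~(66)]{dalai}
\begin{equation}
R_\infty=\min_\sigma\max_x\log\frac{1}{\bra{\psi_x}\sigma\ket{\psi_x}},
\end{equation}
with $\sigma$ ranging over density matrices. The three trine projectors average to $I/2$, so $\min_x\bra{\psi_x}\sigma\ket{\psi_x}\leq1/2$, with equality at $\sigma=I/2$. We thus recover $C_{0,L}(\mathcal{T})=\log(3/2)<1=R_\infty(\mathcal{T})$ for all $L\geq2$.

The trine also shows that the upper bound in~\eqref{eq:sandwich} can be attained. The decoder~\eqref{eq:phi} only requires $S_i\leq1$, and the three linearly dependent trine states have $S_i=1$. Hence $M_2(1)=3=2/Q(\mathcal{T})$. The lower bound in~\eqref{eq:sandwich} is attained by any channel with orthonormal states, for which $Q(\WW)=1/|\XX|$ and the code is all of $\XX^n$.

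\end{document}
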